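# Hold or Overwrite: What Smooth Parallel Scans Can Remember at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbed memory that holds a cue at every horizon must be multistable, and the affine updates behind most parallel scans are not. The natural remedy is a nonlinear scan that remains smooth. We determine what this remedy can achieve. A *smooth scan* is a recurrence whose updates compose through a $C^\infty$ associative operator with identity on a connected manifold. We prove that, with bounded state and arbitrarily small perturbations, no stack of smooth scans can maintain a single rewritable bit or track a nonsolvable group. This holds at every width and depth, with arbitrary maps between layers, and without complexity assumptions. Conversely, stacks of one three-parameter operator, the lifted Möbius scan, solve every task whose transition semigroup is locally a solvable group. The two results match for tasks without late irreversible transitions. They also match for all tasks when the scans are unconstrained and errors must decay exponentially. For groups of odd order, the required depth is exactly the derived length.

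## 1 Introduction

An agent trained on short episodes is useful on long ones only if its memory does not degrade with the delay. Bakija et al. (2026) call this property delay-horizon independence. They prove that, with bounded memory and small perturbations, it requires multistable dynamics. Affine recurrences, including state space models (SSMs) and gated linear RNNs, are therefore excluded, and the authors call for architectures that are both multistable and parallelizable.

Affine maps are not the only ones that a parallel scan can evaluate. Any associative operator will do (Blelloch, 1990), and two kinds of nonlinear operator have appeared. One kind uses thresholds or maxima (De Geeter et al., 2026; Ronca, 2026). The other is smooth, and has so far been based on Möbius maps (Shaj et al., 2026; Farsang et al., 2026). Existing impossibility results for perturbed scans concern affine updates. They leave open whether some smooth operator, perhaps not yet invented, has the robust memory of a general nonlinear RNN.

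This paper shows that none does, and identifies the memory that smooth operators do support. Earlier work is discussed in Appendix A. The contributions are the following.

**Smoothness precludes overwriting and nonsolvable tracking.** No stack of smooth scans robustly implements a bit that can be set, reset and held, or follows the permutations of five objects (Theorem 3.2). Neither linearity nor commutativity is assumed. Instead, we show that perturbations can *make* the updates commute.

**One smooth operator enables every locally solvable task.** Lifting Möbius maps to a cover of the circle gives an analytic, exactly parallelizable cell with any number of attractors. Stacks of it track every solvable group and correct errors exponentially (Theorem 3.3).

**The two results give an exact classification.** In each of two broad regimes, local solvability is necessary and sufficient, so no other smooth operator solves more tasks than the lifted Möbius scan (Theorem 3.5).

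## 2 Horizon independence under a parallel scan

We define the tasks (Section 2.1), the architectures (Section 2.2), and what it means to solve a task (Section 2.3).

### 2.1 Tasks with several cues

Let $\mathcal X$ be a finite set of inputs and $\mathcal A$ a finite set of actions. A *task* is a map $F:\mathcal X^*\to\mathcal A$, giving the correct action after each history.

Words $u,v$ are equivalent if $F(uw)=F(vw)$ for every word $w$. Let $Q$ be the set of classes, on which words act on the right. The task is *finite-state* if $Q$ is finite. The transformation of $Q$ induced by a nonempty word is its *label*. The labels form the *transition semigroup* $\mathcal S$.

An idempotent $e\in\mathcal S$ describes an idle phase whose duration is irrelevant. The monoid $e\mathcal Se$ describes what can happen to the memory between two such phases.

**Definition 2.1 (Types of task).**

- $F$ is *locally solvable* if it is finite-state and $e\mathcal Se$ is a solvable group for every idempotent $e\in\mathcal S$.
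- $F$ *contains a flip-flop* if $\mathcal S$ has distinct elements $e,s,r$ with $xe=x$, $xs=s$ and $xr=r$ for all $x\in\{e,s,r\}$.
- $F$ is *returning* if, whenever $q\in Q$ is fixed by some nonempty word, $q$ can be reached from every class reachable from $q$.

A finite-state task is returning when irreversible transitions occur only during a bounded initial phase. This includes every task with a strongly connected automaton.

**Canonical examples.** In the *T-maze*, the first input determines the correct turn. In the *revised T-maze*, the inputs are up, down and wait, and the latest direction is the correct one. In the *$k$-door shuffle*, the reward starts behind door 1, each input permutes the doors, and the agent must locate the reward. All three tasks are returning. The first is locally solvable, the second contains a flip-flop, and the third has $\mathcal S=S_k$.

### 2.2 Smooth scans

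A scan represents a block of inputs by a summary, and merges adjacent summaries with an associative product.

**Definition 2.2 (Smooth scan).** A *smooth monoid* is a connected finite-dimensional $C^\infty$ manifold $M$ without boundary, with a $C^\infty$ associative product and an identity. A *smooth scan* consists of:

- a smooth monoid $M$;
- a subsemigroup $\Gamma\subseteq M$ of admissible summaries, contained in the closure of its interior;
- a state space $H\subseteq\mathbb R^d$ and a continuous map $H\times\Gamma\to H$ satisfying $(h\cdot m)\cdot m'=h\cdot(mm')$.

The scan is *unconstrained* if $\Gamma=M$ and $h\cdot1=h$ for all $h$.

The condition on $\Gamma$ says that every admissible summary is near one that can be varied in all directions. Examples include:

- all affine recurrences, dense or structured, with $M$ the monoid of affine maps;
- Riccati recurrences, with $\Gamma$ the $2\times2$ matrices whose Möbius maps preserve a compact interval and have positive denominator on it;
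- hidden Markov filters, with $\Gamma$ the nonnegative matrices without a zero row, acting on the simplex;
- normalized recurrences $h\mapsto hA/\|hA\|$, with $\Gamma$ the invertible matrices.

A *stack* of $L$ smooth scans has state $h=(h^1,\dots,h^L)\in\mathcal H=H_1\times\dots\times H_L$ and update

$$\Phi_x(h)^\ell=h^\ell\cdot E_\ell(x,h^1,\dots,h^{\ell-1}).$$

The *encoder* $E_\ell$ is any function into $\Gamma_\ell$, continuous or not. In particular, it may use the updated states of the lower layers, since they are functions of its arguments. We write $\Phi_u$ for the update along a word $u$. The norm on $\mathcal H$ is the maximum of the Euclidean norms of the layers.

### 2.3 Definition of robust solutions

An *$\eta$-run* reading $x_1\cdots x_n$ is a sequence $h_0,\dots,h_n\in\mathcal H$ with $\|h_t-\Phi_{x_t}(h_{t-1})\|<\eta$ for every $t$. This is the perturbation model of Bakija et al. (2026), applied at every step.

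**Definition 2.3 (Robust and self-correcting solutions).** A stack *robustly solves* $F$ if there are an initial state $h_{\rm init}$, a tolerance $\eta>0$, a compact set $K\subseteq\mathcal H$ and a map $\pi:K\to\mathcal A$ with the following property. Every $\eta$-run from $h_{\rm init}$ reading a word $u$ ends at some $h\in K$ with $\pi(h)=F(u)$. Such endpoints are called *reachable*.

The solution is *self-correcting* if, in addition, there are $c,\delta>0$ and $\kappa\in(0,1)$ such that

$$\|\Phi_u(h)-\Phi_u(h')\|\le c\,\kappa^{|u|}\|h-h'\|$$

for every word $u$, every reachable $h$, and every $h'\in\mathcal H$ with $\|h-h'\|\le\delta$.

Robustness alone places no restriction on the attractors. They may be periodic, chaotic or infinite in number.

## 3 Memory dynamics of smooth scans

We first isolate the mechanism (Section 3.1), then derive the obstruction (Section 3.2), the construction (Section 3.3) and the classification (Section 3.4). The proofs are in Appendix B.

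### 3.1 Perturbations make smooth updates commute

For a finite monoid $T$, let $T^\square$ be the submonoid generated by its squares. For a smooth monoid $M$, let $M^\times$ be its group of units, $G$ the identity component of $M^\times$, and $Z$ the center of $G$.

**Lemma 3.1 (Commuting representatives).** *Let $T$ be a finite monoid, and let $(\Sigma_t)_{t\in T}$ be nonempty open subsets of $M^\times$ with $\Sigma_s\Sigma_t\subseteq\Sigma_{st}$. Then a single coset of $Z$ in $G$ meets $\Sigma_t$ for every $t\in T^{\square\square}$. In particular, these sets have pairwise commuting representatives.*

In the application, $\Sigma_t$ consists of slightly perturbed summaries of words with label $t$. Some perturbed word that sets a bit then commutes with some perturbed word that resets it, however noncommutative $M$ may be.

### 3.2 Smoothness precludes overwriting and nonsolvable tracking

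**Theorem 3.2 (Obstruction).** *Suppose that a stack of $L$ smooth scans robustly solves $F$. Then:*

1. *$F$ is finite-state and contains no flip-flop.*
2. *Every subgroup of $\mathcal S$ is solvable, with derived length at most $3L$.*
3. *Every subgroup of $\mathcal S$ of odd order has derived length at most $L$.*

The proof climbs the stack. It maintains a state of the lower layers to which many different words can return under perturbation. Lemma 3.1 and Poincaré recurrence extend this state through one more layer. At the top, two inequivalent histories have produced the same memory.

### 3.3 Lifted Möbius scans enable every locally solvable task

Let $M_{\rm Möb}=\mathbb R\times\{a\in\mathbb C:|a|<1\}$, with product

$$(\omega,a)(\omega',a')=\Big(\omega+\omega'+2\arg(1+\bar ab),\ \frac{a+b}{1+\bar ab}\Big),\qquad b=a'e^{-i\omega}.$$

This is the universal cover of $PSL_2(\mathbb R)$ (Bargmann, 1947). It acts on $\mathbb R$ by

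$$\theta\cdot(\omega,a)=\theta+\omega+2\arg(1+ae^{-i\theta}),$$

which lifts the circle map $z\mapsto e^{i\omega}(z+a)/(1+\bar az)$. Both arguments lie in $(-\pi/2,\pi/2)$, so these formulas are analytic.

The action descends to $\mathbb R/2\pi k\mathbb Z$ for every $k\ge1$. A *lifted Möbius scan* is a finite product of these circle actions, with each circle embedded in $\mathbb R^2$ as a round circle. It is an unconstrained smooth scan.

The lift is what creates multistability. The summary $(0,\tfrac12)$ has one attractor on the ordinary circle and $k$ attractors on its $k$-fold cover. The summary $(2\pi j,\tfrac12)$ advances the state by $j$ basins while contracting its error.

**Theorem 3.3 (Construction).** *Every locally solvable task has a self-correcting solution by a stack of lifted Möbius scans with smooth encoders.*

The *word problem* of a finite group asks for the product of the group elements read so far.

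**Corollary 3.4 (Depth).** *Let $P$ be a nontrivial finite solvable group of derived length $d$. The least depth of a stack of smooth scans that robustly solves its word problem lies between $d/3$ and $d$. It equals $d$ if $|P|$ is odd.*

### 3.4 Local solvability is the exact boundary

**Theorem 3.5 (Classification).** *For every task $F$, the following are equivalent:*

- **(a)** *$F$ is locally solvable.*
- **(b)** *$F$ has a self-correcting solution by a stack of lifted Möbius scans.*
- **(c)** *$F$ has a self-correcting solution by a stack of unconstrained smooth scans.*

*If $F$ is returning, they are also equivalent to:*

- **(d)** *Some stack of smooth scans robustly solves $F$.*

Condition (a) can be checked from the automaton of the task. It thus decides a question that ranges over all smooth operators, widths, depths and encoders.

**Remark 3.6 (The boundary cases).** Every finite-state task becomes solvable if any one of perturbations, compactness or smoothness is dropped. Moreover, (d) does not imply (a) for all nonreturning tasks. Appendix C gives the four constructions.

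## 4 Consequences for maze benchmarks

The T-maze does not reveal the limits of smooth scans. When the cue appears only at the first step, one coordinate on $\mathbb R/4\pi\mathbb Z$ solves it at every horizon. Start at $\theta=0$, apply $(2\pi,\tfrac12)$ for the cue down, and apply $(0,\tfrac12)$ for every other input.

Small changes to the benchmark give different answers.

| Task | Robust solution by smooth scans |
|---|---|
| T-maze with one initial cue | One layer |
| Revised T-maze | None, at any width or depth |
| Shuffle of at most four doors | At most three layers |
| Shuffle of five or more doors | None, at any width or depth |

The third row follows because $S_4$ has derived length three. The two negative rows follow from Theorem 3.2. Horizon independence for a single cue therefore does not extend to a cue that may be corrected repeatedly.

## 5 Discussion

Multistability, smoothness and exact parallel evaluation are compatible. Together they support holding, counting and solvable permutations. A robust rewritable register, however, requires leaving the class of smooth scans. Thresholds, maxima and rounding are possible exits, but they must enter the recurrence itself: Theorem 3.2 already allows them between layers.

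**Limitations.** *On the guarantee.* Perturbations are worst-case, and we give no bound on the time before a failure. The constructions concern representation. They do not address training, or roundoff inside the tree of summaries.

*On the classification.* For nonreturning tasks, we do not characterize (d) exactly, although Theorem 3.2 still applies. We do not claim that the factor 3 is sharp. Operators of finite smoothness, and operators that do not extend to a smooth monoid, are not covered.

## Appendix A. Related Work

**Memory under perturbations.** Casey (1996) showed that bounded robust memories are finite-state. The closest impossibility result is that of Dankowiakowski and Ronca (2025), who prove that SSMs cannot robustly recognize the flip-flop language. Chung et al. (2026) show that affine trackers cannot correct errors in the directions separating their states. Bakija et al. (2026) trace the failure to the absence of multiple attractors. Theorem 3.2 applies to nonlinear scans that do have multiple attractors and do correct errors.

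**Solvability and depth.** Earlier obstructions to nonsolvable tracking assume diagonal or triangularizable transitions (Shakerinava et al., 2026; *Orbit*), or rely on $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Merrill et al., 2024). Heo et al. (2026) relate depth to Lie algebra extensions. Here the underlying Lie group may be nonsolvable, and it is robustness that forces solvability.

**Nonlinear scans.** Möbius scans are classical, and were used as sequence layers by Shaj et al. (2026) and Farsang et al. (2026). Our construction passes to covering spaces to obtain multistability. Its algebraic part follows known decompositions of group extensions (Krasner and Kaloujnine, 1951) and of semigroups that are locally groups (Straubing, 1985).

**Semigroups in Lie theory.** Lemma B.2 is related to reversibility of open semigroups (Ruppert, 1989; do Rocio and San Martin, 2004). The use of split elements and the open Bruhat cell comes from that literature, and the treatment of the radical is a linear controllability argument. The auxiliary Lemma B.1 parallels the structure theory of algebraic monoids (Brion, 2007). The principle that a smooth contraction forces polynomial structure also appears in Grabowski and Rotkiewicz (2012).

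## Appendix B. Deferred proofs

Besides standard Lie theory, we use four published facts.

- **(F1)** For a connected linear algebraic group $\mathbf G$ over $\mathbb R$, every square in $\mathbf G(\mathbb R)$ lies in the Euclidean identity component $\mathbf G(\mathbb R)^\circ$ (Matsumoto, 1964; Borel and Tits, 1965, §14).
- **(F2)** Let $\chi$ be a real cocharacter of such a group. Its centralizer $\mathbf C$ is connected, and multiplication $\mathbf U^-\times\mathbf C\times\mathbf U^+\to\mathbf G$ is an open immersion over $\mathbb R$. Here conjugation by $\chi(\tau)$ contracts $\mathbf U^-$ to $1$ as $\tau\to\infty$, and $\mathbf U^+$ as $\tau\to0$ (Conrad et al., 2015, Proposition 2.1.8).
- **(F3)** The image of a smooth idempotent self-map of a connected manifold is a closed submanifold. Its dimension is the rank of the map at any point of the image (Kolář et al., 1993, §1.13).
- **(F4)** A germ of a $C^\infty$ diffeomorphism of $(\mathbb R^D,0)$, with eigenvalues of moduli $e^{-w_i}<1$, is smoothly conjugate to a polynomial map with only resonant terms (Sternberg, 1957). In particular, this map commutes with the dilations $x_i\mapsto\tau^{w_i}x_i$, $\tau>0$.

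### B.1 Two auxiliary lemmas

By the implicit function theorem, $M^\times$ is an open subset of $M$ and a Lie group.

**Lemma B.1.** *In a smooth monoid, $M^\times$ is dense and the square of every unit lies in $G$.*

*Proof.* We use induction on $\dim M$, the zero-dimensional case being trivial. Write $\mathsf R_b(m)=mb$ and $\mathsf L_b(m)=bm$.

*Step 1: a minimal idempotent.* Let $A$ be the set of endpoints of piecewise smooth paths that start at $1$ and stay in $\overline G$. It is a submonoid containing $G$.

Put $r(b)=\operatorname{rank}(d\mathsf R_b)_1=\dim Gb$. By equivariance, $\mathsf R_b$ has rank $r(b)$ on $G$, hence rank at most $r(b)$ on $\overline G$. Let $r$ be the minimum of $r(\cdot)$ on $A$.

We claim that $Ab=Gb$ whenever $b\in A$ and $r(b)=r$. Take a path $c(t)$ as above. Since $\mathsf R_{c(t)b}=\mathsf R_b\circ\mathsf R_{c(t)}$,

$$\operatorname{im}(d\mathsf R_{c(t)b})_1\subseteq\operatorname{im}(d\mathsf R_b)_{c(t)}.$$

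The left side has dimension at least $r$ and the right side at most $r$. They are therefore equal and of constant dimension. So $m(t)=c(t)b$ solves $m'=(d\mathsf R_m)_1Y(t)$ for some piecewise smooth $Y(t)\in T_1M$. Let $g(t)\in G$ solve the same equation with $g(0)=1$. Uniqueness gives $c(t)b=g(t)b$, proving the claim.

The symmetric statement holds for $l(b)=\dim bG$, whose minimum on $A$ we call $l$. If $b_1$ minimizes $r(\cdot)$ and $b_2$ minimizes $l(\cdot)$, then $b=b_1b_2$ minimizes both. Thus $b^2=gb=bg'$ for some $g,g'\in G$. The element

$$f=g^{-1}b=bg'^{-1}\in A$$

is idempotent and also minimizes both.

*Step 2: $Mf=Gf$ and $fM=fG$.* The map $\mathsf R_f$ has rank $r$ at $1$ and rank at most $r$ at $f$. By (F3), $Mf$ is a connected manifold of dimension $r$, and $Gf$ is open in it.

If $Gf\ne Mf$, follow a smooth path in $Mf$ from $f$ to its first point $a\notin Gf$. This path stays in $\overline G$, so $a\in A$. Then $a=af\in Af=Gf$, a contradiction. The other equality is symmetric.

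*Step 3: reduction when $r>0$ or $l>0$.* By symmetry, suppose $r>0$. The equivariant map $\mathsf R_f:M\to Gf$ is a submersion. Hence $N=\{m:mf=f\}$ is a submonoid and a submanifold of smaller dimension. Multiplication $G\times N\to M$ is a surjective submersion.

Let $N_0$ be the component of $f$ in $N$. If $gn=g'n'$, then $g^{-1}g'$ fixes $f$, so left multiplication by it preserves $N$ and $N_0$. Thus $GN_0$ and $G(N\setminus N_0)$ are disjoint open sets covering $M$. It follows that $N$ is connected.

Finally, $M^\times=GN^\times$, and the identity component of $N^\times$ lies in $G$. Both conclusions follow from the induction hypothesis for $N$.

*Step 4: polynomial coordinates when $r=l=0$.* Now $f$ is a zero of $M$ and lies in $\overline G$. Write $f=0$. Since $\mathsf L_0$ is constant, there is $g\in G$ such that $\mathsf L_g$ is a strict contraction of a coordinate ball about $0$ containing $g$. Then $g^n\to0$, and so $g^nm\to0$ for every $m\in M$.

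By (F4), a chart $\phi$ conjugates $\mathsf L_g$ near $0$ to a polynomial map $\Psi$. Because it commutes with dilations, $\Psi$ is a diffeomorphism of $\mathbb R^D$, and every orbit satisfies $\|\Psi^n(x)\|=O(\rho^n)$ for a fixed $\rho<1$. The formula $\Psi^{-n}\circ\phi\circ\mathsf L_g^n$ extends $\phi$ to a global diffeomorphism. We identify $M$ with $\mathbb R^D$ through it, and write $\Psi^*u=u\circ\Psi$.

We claim that a smooth function $u$ satisfying $p(\Psi^*)u=0$, for a nonzero polynomial $p$, is a polynomial of degree bounded in terms of $p$. As $\Psi^*$ is invertible, assume $p(0)\ne0$. Choose $k$ so that all roots of $p$ have modulus greater than $\rho^k$.

Write $u=u_0+u_1$, where $u_0$ collects the Taylor terms of weighted degree at most $k\max_iw_i$. The operator $\Psi^*$ preserves this splitting, so $p(\Psi^*)u_1=0$. The sequence $u_1(\Psi^n(x))$ therefore satisfies the linear recurrence with characteristic polynomial $p$. It is also $O(\rho^{kn})$, so it vanishes identically. This proves the claim.

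Each coordinate $x_i$ is annihilated by some $p(\Psi^*)$, since $\Psi^*$ preserves weighted degree. As $\mathsf R_a$ commutes with $\mathsf L_g$, the same polynomial annihilates $m\mapsto x_i(ma)$. These functions are thus polynomials of degree bounded independently of $a$.

Consequently, the functions $a\mapsto x_i(ma)$, over all $i$ and $m$, span a finite-dimensional space $V$. It contains the coordinates and is invariant under every $\mathsf L_b^*$. By the claim, $V$ consists of polynomials. Interpolation in $m$ now shows that the product of $M$ is polynomial.

*Step 5: the units.* The polynomial $\Delta(b)=\det(\mathsf L_b^*|_V)$ is nonzero at every unit. Conversely, suppose $\Delta(b)\ne0$. The functions $(\mathsf L_b^*|_V)^{-1}x_i$ form a continuous left inverse of $\mathsf L_b$. Hence $\mathsf L_b$ is injective with closed image, and it is surjective by invariance of domain. Solve $bb'=1$. Then $b(b'b)=b$ gives $b'b=1$.

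Thus $M^\times=\{\Delta\ne0\}$ is dense. The coordinates of $b^{-1}$ are $((\mathsf L_b^*|_V)^{-1}x_i)(1)$, which are regular on this set. The same formulas make $\{\Delta\ne0\}\subseteq\mathbb C^D$ a connected affine algebraic group with real points $M^\times$. Apply (F1). ∎

**Lemma B.2.** *Let $G$ be a connected Lie group with center $Z$, and let $S\subseteq G$ be a nonempty open subsemigroup. For every $w\in G$,*

$$SwSwS\cap SZ\ne\varnothing.$$

*Proof.* Passing to $G/Z$, it suffices to prove $SwSwS\cap S\ne\varnothing$ for connected groups with a faithful finite-dimensional representation.

*Step 1: the semisimple case.* Here $G=\mathbf G(\mathbb R)^\circ$ for a connected semisimple algebraic group $\mathbf G$. The open set $S$ contains a regular semisimple element. By (F1), its square lies in $\mathbf T(\mathbb R)^\circ$ for a maximal real torus $\mathbf T$.

This group is the product of a compact torus and the positive part of a split torus. Elements $k\chi(\tau)$, with $k$ of finite order, $\chi$ a real cocharacter of $\mathbf T$ and $\tau>1$, are dense in it. Taking a power of one that lies in $S$ gives an element $e=\chi(\tau')\in S$ with $\tau'>1$. We allow $\chi$ to be trivial.

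By (F2), the open set $SwS$ contains a product $ucv$ with $c\in\mathbf C(\mathbb R)$ and

$$u_n=e^nue^{-n}\to1,\qquad v_n=e^{-n}ve^n\to1.$$

For large $n$, both $eu_n^{-1}$ and $v_n^{-1}e$ lie in $S$. Therefore

$$(eu_n^{-1})\,e^n(ucv)e^n\,(v_n^{-1}e)=ce^{2n+2}\in SwS.$$

Squaring shows that $c^2e^j\in SwSwS$ for all large $j$.

By (F1), $c^2\in\mathbf C(\mathbb R)^\circ$. So $c^2=c_1\cdots c_k$, where each $c_i$ commutes with $e$ and is close enough to $1$ that $c_ie\in S$. Hence also $c^2e^j\in S$ for all large $j$.

*Step 2: reduction to the radical.* Write $G=RG_1$, with $R$ the radical and $G_1$ a connected Levi subgroup. Apply Step 1 to the open semigroup $G_1\cap RS$ and to an element of $G_1\cap Rw$. This shows that $SwSwS$ meets $RS$.

Set $R_0=R$ and $R_{j+1}=\overline{[R_j,R_j]}$. These connected normal subgroups eventually become trivial. It remains to show that if $SwSwS$ meets $R_jS$, then it meets $R_{j+1}S$.

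*Step 3: absorbing an abelian error.* Work modulo $R_{j+1}$, and let $\mathfrak v$ be the Lie algebra of the connected abelian group $R_j/R_{j+1}$. We have $x=\exp(Y)e$ for some $x\in SwSwS$, $Y\in\mathfrak v$ and $e\in S$. Put $B=\operatorname{Ad}(e)|_{\mathfrak v}$. Choose $\varepsilon>0$ such that $\exp(y)e\in S$ whenever $\|y\|\le\varepsilon$.

The sums $\sum_{i=-n}^nB^iy_i$, with $n\ge1$ and $\|y_i\|\le\varepsilon$, form a convex set. If it were not all of $\mathfrak v$, some nonzero linear functional $\xi$ would be bounded above on it. This would give

$$\sum_{i\in\mathbb Z}\|\xi\circ B^i\|<\infty.$$

Then $\xi$ would belong to both the stable and the unstable subspace of the dual of $B$, which is impossible. So $Y$ is such a sum, and

$$e^nxe^n=\exp(B^nY)e^{2n+1}=\prod_{i=-n}^n\big(\exp(y_i)e\big)\in S.$$

Since $e^nxe^n\in SwSwS$, the proof is complete. ∎

### B.2 Proof of Lemma 3.1

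By Lemma B.1, $\Sigma_t$ meets $G$ for every $t\in T^\square$. For $g\in G$, define

$$\lambda(g)=\{t\in T:gZ\cap\Sigma_t\ne\varnothing\}.$$

Then $\lambda(g)\lambda(g')\subseteq\lambda(gg')$, and each condition $t\in\lambda(g)$ is open in $g$.

Choose $U=\lambda(g_0)$ maximal among the sets $\lambda(g)$ that contain $1$. Since $U\subseteq UU\subseteq\lambda(g_0^2)$, maximality makes $U$ a submonoid. The set $S=\{g:\lambda(g)\supseteq U\}$ is a nonempty open semigroup with $SZ=S$. By maximality, $\lambda=U$ on $S$.

For $t\in T^\square$, take $w\in\Sigma_t\cap G$. Lemma B.2 gives $x\in SwSwS\cap S$, so $t^2\in\lambda(x)=U$. Thus $T^{\square\square}\subseteq U$, and $g_0Z$ is the required coset. ∎

### B.3 Proof of Theorem 3.2

*Step 1: memory determines the class.* If two $\eta$-runs from $h_{\rm init}$ have the same endpoint, their words are equivalent, because the runs can be continued identically. In particular, unperturbed endpoints of inequivalent nonempty words are at least $\eta$ apart. Compactness of $K$ makes $Q$ finite.

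*Step 2: loops.* Fix a subsemigroup $T\subseteq\mathcal S$ with an identity $e$, and a class $q=qe$. The first $\ell$ layers form a stack. Each of its $\eta$-runs extends to the full stack by leaving the other layers unperturbed.

Call a state $p$ of the first $\ell$ layers *accessible* if an $\eta$-run from their initial state reaches it on a word whose class lies in $qT$. Let $\Lambda(p)$ be the set of labels in $T$ of $\eta$-runs from $p$ to itself. It is closed under products.

Suppose that $\ell<L$, that $p$ is accessible, and that $\Lambda(p)$ contains a submonoid $U$ of $T$. We will find an accessible state $(p,y)$ of the first $\ell+1$ layers such that, for all $s,t\in U^{\square\square}$,

$$(st)^n,\quad ts(st)^{n-1}\ \in\ \Lambda(p,y)\qquad\text{for some }n\ge1.\tag{1}$$

*Step 3: perturbed summaries.* Call $y$ *available* if $(p,y)$ is accessible. Available points exist, and they lie in the compact projection $K'$ of $K$ to layer $\ell+1$.

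For each $t\in U$, fix a loop at $p$ with label $t$. Let $m_t$ be the product of the summaries that it supplies to layer $\ell+1$. Write $y\xrightarrow{t}y'$ if an $\eta$-run with label $t$ leads from $(p,y)$ to $(p,y')$. This relation preserves availability. Perturbing layer $\ell+1$ only at the last step gives

$$\|y'-y\cdot m_t\|<\eta\quad\Longrightarrow\quad y\xrightarrow{t}y'.\tag{2}$$

In the monoid of that layer, define

$$O_t=\Big\{m\in M^\times\cap\operatorname{int}\Gamma:\ \max_{y\in K'}\|y\cdot m-y\cdot m_t\|<\eta/2\Big\}.$$

This set is open. It is nonempty by Lemma B.1 and the condition on $\Gamma$. Let $\Sigma_t$ be the union of the products $O_{t_1}\cdots O_{t_k}$ with $k\ge1$ and $t_1\cdots t_k=t$. Repeated use of (2) shows that, for available $y$,

$$g\in\Sigma_t,\quad\|y'-y\cdot g\|<\eta/2\quad\Longrightarrow\quad y\xrightarrow{t}y'.\tag{3}$$

Indeed, each intermediate point is available and hence lies in $K'$.

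*Step 4: recurrence.* Lemma 3.1 gives commuting elements $g_t\in\Sigma_t$ for $t\in U^{\square\square}$. Fix an available point, and let $Y$ be the closure of its orbit under nonempty products of the $g_t$. The set $Y$ is compact and forward invariant. By (3), all its points are available.

Commuting continuous maps of a compact metric space have a common invariant probability measure, by the Markov–Kakutani theorem. By Poincaré recurrence, some $y\in Y$ is recurrent for each of the finitely many maps $g_sg_t$.

For each pair $s,t$, choose $n$ with $\|y\cdot(g_sg_t)^n-y\|<\eta/2$. The element

$$(g_sg_t)^n=g_tg_s(g_sg_t)^{n-1}$$

lies in both $\Sigma_{(st)^n}$ and $\Sigma_{ts(st)^{n-1}}$. Now (3) gives (1).

*Step 5: climbing the stack.* With no layers there is one state, and its loop labels are all of $T$. With all $L$ layers, Step 1 shows that every label in $\Lambda(p)$ fixes the class $q'\in qT$ of an accessible state $p$.

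Let $T=\{e,s,r\}$ be a flip-flop, and choose $q=qe$ with $qs\ne qr$. Every element is idempotent, so $T^{\square\square}=T$. Applying (1) to pairs of equal elements preserves $\Lambda=T$ through every layer. At the top,

$$qs=q's=q'=q'r=qr,$$

a contradiction.

Now let $T$ be a group, with derived series $T^{(j)}$. A nonempty $\Lambda(p,y)$ is a subgroup, so (1) shows that it contains $[U^{\square\square},U^{\square\square}]$. Groups of exponent two are abelian, so $U^\square\supseteq[U,U]$. Each layer therefore replaces $U$ by a subgroup containing $U^{(3)}$. If $|T|$ is odd, then $U^\square=U$, and the new subgroup contains $U^{(1)}$.

Thus $T^{(3L)}$, or $T^{(L)}$ in the odd case, fixes a point of $qT$. Being normal in $T$, it fixes $q$. Since $q\in Qe$ was arbitrary and $T$ acts faithfully on $Qe$, this subgroup is trivial. ∎

### B.4 Proofs of Theorem 3.3 and Corollary 3.4

*Step 1: two components.* For $a\in(0,1)$, the map $\theta\mapsto\theta\cdot(0,a)$ fixes $2\pi\mathbb Z$. On $2\pi\mathbb Z+[-1,1]$ its derivative satisfies

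$$0<\frac{1-a^2}{1+2a\cos\theta+a^2}\le1-a^2.$$

A *counter modulo $k$* uses the cells $C_j=2\pi j+[-1,1]$ in $\mathbb R/2\pi k\mathbb Z$. The summary $(2\pi i,\tfrac12)$ maps $C_j$ into the interior of $C_{j+i}$.

A *delay* uses finitely many disjoint closed intervals in $(-1,1)\subset\mathbb R/2\pi\mathbb Z$, with centers $\omega_j$. For $a$ close to $1$, the summary $(\omega_j,a)$ maps all of them into the interior of the $j$th. It stores the symbol that it has just received.

Consider any stack of these components whose encoders depend only on the input and on the cells occupied below. Each update maps a product of cells into the interior of another, and contracts arc length in every coordinate by a factor of at most $3/4$.

Start at a product of cell centers. For small $\eta$ and $\delta$, every reachable state and its $\delta$-neighborhood lie in the intended product of cells. Arc length and Euclidean distance are equivalent, so the stack is robust and self-correcting. As $M_{\rm Möb}$ is convex, a partition of unity extends the encoders smoothly. It remains to compute $F$ using counters and delays.

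*Step 2: solvable groups.* Let $P$ have derived length $d$, and suppose that we must track $g_t=g_{t-1}\gamma_t$ from $g_0=1$, with $\gamma_t$ known to the encoders. Assume that $j$ layers track the coset $P^{(j)}g_t$. Fix coset representatives, and let $\tau_t$ represent this coset. Then

$$g_t\tau_t^{-1}=(g_{t-1}\tau_{t-1}^{-1})(\tau_{t-1}\gamma_t\tau_t^{-1}).$$

The last factor lies in $P^{(j)}$ and is determined by $\gamma_t$ and the previous lower state. One layer of counters therefore tracks $g_t\tau_t^{-1}$ in the abelian group $P^{(j)}/P^{(j+1)}$. This determines $P^{(j+1)}g_t$.

By induction, $d$ layers track $g_t$. Together with Theorem 3.2, this proves Corollary 3.4.

*Step 3: locally solvable semigroups.* Let $I$ be the minimal ideal of $\mathcal S$. For each idempotent $e$, the set $eIe$ is an ideal of the group $e\mathcal Se$, so $e\in I$.

Put $n=|\mathcal S|+1$. A word of length $n$ has two nonempty prefixes with the same label. This gives $a=ab$, and hence $a=ab^k\in I$ for an idempotent power $b^k$. So the label $\sigma_t$ of $x_1\cdots x_t$ lies in $I$ for all $t\ge n$.

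By the Rees–Suschkewitsch theorem, $I$ can be written as $J_1\times P\times J_2$, with product

$$(i,g,j)(i',g',j')=(i,\,g\,c_{ji'}\,g',\,j').$$

Here $c_{ji'}\in P$, and $P$ is isomorphic to a subgroup of $\mathcal S$, hence solvable.

Every element of $I$ has a left identity in $I$, and a right identity in $I$ that depends only on its third coordinate. Inserting these identities shows two things:

- Left multiplication by $\mathcal S$ preserves the third coordinate.
- Right multiplication by a letter $x$ preserves the first coordinate, and multiplies the second on the right by an element $\gamma(j,x)\in P$.

Thus $\sigma_t=(i,g_t,j_t)$ for $t\ge n$, where $j_t$ depends only on the last $n$ letters. For $t>n$, we have $g_t=g_{t-1}\gamma(j_{t-1},x_t)$.

Use $n$ delays, initially blank, to hold the last $n$ letters. The blanks identify time $n$. At that time only, a counter modulo $|\mathcal S|+1$ adds an index encoding $\sigma_n$. From then on, Step 2 tracks the product of the elements $\gamma(j_{t-1},x_t)$. These components determine the whole word when $t<n$ and its label when $t\ge n$. They therefore determine $F$. ∎

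### B.5 Proof of Theorem 3.5

Theorem 3.3 gives (a) ⇒ (b), and (b) ⇒ (c) ⇒ (d) are immediate. Under (c) or (d), Theorem 3.2 shows that $\mathcal S$ is finite and its subgroups are solvable. In each remaining implication, it suffices to prove that every $N=e\mathcal Se$ is a group.

**(d) ⇒ (a) for returning tasks.** Choose an idempotent $s\in N$ such that $sN$ is a minimal right ideal. If $s=e$, every element of $N$ is right invertible, so $N$ is a group.

Otherwise, choose $q=qe$ with $qs\ne q$. Since $F$ is returning, $qsw=q$ for some $w\in\mathcal S$. Replacing $w$ by $ewe$, we may assume $w\in N$. Let $r$ be an idempotent power of $sw$. It fixes $q$, so $r\ne s$.

Minimality gives $rN=sN$, hence $sr=r$ and $rs=s$. Also $r\ne e$, since $se=s\ne e$. Thus $\{e,s,r\}$ is a flip-flop, contradicting Theorem 3.2.

**(c) ⇒ (a).** Suppose that $N$ is not a group. It then contains an idempotent $s\ne e$. Put $T=\{e,s\}$, and choose $q=qe$ with $qs\ne q$. Assume without loss of generality that $\delta<\eta$.

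*Step 1: an idle equilibrium.* Let $u$ have class $q$, let $v$ have label $e$, and put $h_n=\Phi_{uv^n}(h_{\rm init})$. By compactness, there are $n,k\ge1$ with

$$c\kappa^k\le\tfrac12,\qquad\|h_{n+k}-h_n\|\le\delta/4.$$

The closed $\delta/2$-ball in $\mathcal H$ about $h_n$ consists of states reachable with class $q$. It is therefore a compact subset of $K$. The map $\Phi_{v^k}$ is a $\tfrac12$-contraction of this ball into itself, and has a fixed point $p$.

We show by induction on $\ell$ that the first $\ell$ layers have a loop with label $s$ at $p^{\le\ell}$. The case $\ell=0$ is trivial. The case $\ell=L$ contradicts $qs\ne q$.

*Step 2: finitely many equilibria.* Use the notation of Appendix B.3 at $p^{\le\ell}$, with $U=T$. For the loop labeled $e$, take the unperturbed run on $v^{2k}$. Then $m_e$ is a square, so $m_e\in\overline G$ by Lemma B.1. It fixes $y=p^{\ell+1}$.

Apply self-correction to states that differ only in layer $\ell+1$. For available $y'$ and $\|y''-y'\|\le\delta$, it gives

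$$\|y''\cdot m_e-y'\cdot m_e\|\le\tfrac12\|y''-y'\|.$$

Hence the closed $\delta$-ball $B$ about $y$ is attracted to $y$ under $m_e$. Also, distinct available fixed points of $m_e$ are more than $\delta$ apart, so there are finitely many.

*Step 3: undoing the write.* By (2), every point of $B$ is available. Define $O_e$ and $O_s$ with tolerance $\delta/2$ in place of $\eta/2$. Then $B\cdot O_e\subseteq B$. A product in $T$ equals $e$ only if all its factors do, so $B\cdot\Sigma_e\subseteq B$.

Lemma 3.1 gives $g_e\in\Sigma_e\cap G$ and $g_s=g_ez\in\Sigma_s$ with $z\in Z$. The element $z$ commutes with $m_e\in\overline G$. Because the scan is unconstrained, $z$ acts by a homeomorphism. For every $j\ge1$,

$$y\cdot(g_s^jm_e^n)=\big(y\cdot(g_e^jm_e^n)\big)\cdot z^j\longrightarrow y\cdot z^j\qquad(n\to\infty).$$

By (2) and (3), $y\xrightarrow{s}y\cdot z^j$. Each $y\cdot z^j$ is thus an available fixed point of $m_e$. Two of them coincide, and invertibility of $z$ gives $y\cdot z^j=y$ for some $j\ge1$. This is the required loop. ∎

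## Appendix C. Scope of the results

**Without perturbations.** One affine layer solves any finite-state task. It stores the class as a one-hot vector and multiplies by the transition matrices.

**Without compactness.** On $\mathbb R$, the cells $2\pi j+[-1,1]$ form a robust integer counter. Number the inputs $1,\dots,|\mathcal X|$. Let one layer count the time $t$, and let a second add $x_t(|\mathcal X|+1)^t$. The second layer stores the entire history, so two layers solve every task.

**Without smoothness.** The following construction is in the spirit of Ronca (2026). Let $\otimes$ be the max–min matrix product, and let $\operatorname{clip}$ truncate entries to $[-1,1]$. For $h\in[-1,1]^Q$, $a\ge1$ and $A\in[-1,1]^{Q\times Q}$, set

$$h\cdot(a,A)=\operatorname{clip}(ah)\otimes A,\qquad(a,A)(a',A')=\big(aa',\operatorname{clip}(a'A)\otimes A'\big).$$

Scaling and clipping preserve maxima and minima, so this is a continuous associative scan.

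For input $x$, take $a=2$, with $A_{ij}=1$ if $ix=j$ and $A_{ij}=-1$ otherwise. Encode a class by $+1$ in its own coordinate and $-1$ elsewhere. Every state within $1/2$ of a code is sent exactly to the next code. One layer therefore robustly solves any finite-state task.

**With late irreversible transitions.** Consider the task of reporting whether an alarm has ever occurred. It is neither returning nor locally solvable.

The lifted Möbius action extends continuously to the compact interval $[-\infty,\infty]$, since $|\theta\cdot(\omega,a)-\theta|\le|\omega|+\pi$. Identify this interval with $[-1,1]$ by $\tanh$. In the coordinate $\theta$, use the cells $[-1,1]$ and $[2\pi-1,\infty]$. Apply $(0,\tfrac12)$ while waiting and $(2\pi,\tfrac12)$ at each alarm.

Each cell is mapped into the relative interior of the correct cell, so the solution is robust. Its idle map has infinitely many attractors, and each alarm moves the state toward the next one. By Theorem 3.5, no stack of unconstrained smooth scans has a self-correcting solution of this task.
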